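\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\title{Beyond Axis-Aligned Regions: A Sharp Product Bound for Polyhedral Compression of KAN Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rg}{R_{\mathrm{grid}}}
\newcommand{\Rb}{R_{\mathrm{box}}}
\newcommand{\Rc}{R_{\mathrm{conv}}}

\begin{document}

\maketitle

\begin{abstract}
Each output of a Kolmogorov-Arnold Network (KAN) layer is a sum of univariate splines, and removing knots from these splines always leaves a product grid of polynomial regions. We ask how many regions could be saved if the walls were allowed to tilt, as they do in a ReLU network. Suppose that the $n$ edge functions need $N_1\ge\dots\ge N_n$ polynomial pieces of degree $d\ge1$ at uniform error $\epsilon$. Their sum then needs at least $N_1N_2\cdots N_n$ axis-aligned boxes. We prove that it needs at least $c_nN_1N_3N_5\cdots$ convex regions of arbitrary shape, where $c_n>0$ depends only on $n$. This alternating product is sharp up to a constant factor for every degree and every sequence $(N_i)$, and it extends to arbitrary error budgets on the edges. As a consequence, if $M$ convex regions achieve error $\epsilon$, then compressing each edge separately achieves error $\kappa\epsilon$ with $O(M^{2\kappa/(\kappa-1)})$ regions, for fixed $n$ and $\kappa>1$. For $n\ge2$, the best possible exponent is exactly $2$ when $\kappa\ge n$ and exactly $n$ when $\kappa=1$.
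\end{abstract}

\section{Introduction}

A Kolmogorov-Arnold Network (KAN) \cite{liu} is assembled from functions of the form
\begin{equation}\label{eq:layer}
F(x)=f_1(x_1)+\dots+f_n(x_n),
\end{equation}
where each edge function $f_i$ is a spline. The knots cut the domain into boxes on which $F$ is a polynomial. Zhang's PolyKAN framework \cite{zhang} treats compression as the merging of such regions: a union of regions may be merged when one polynomial approximates $F$ on it within $\epsilon$. Its algorithms do this by eliminating knots one edge at a time, so the compressed layer is again a product grid.

Zhang contrasts this axis-aligned structure with the arbitrarily oriented regions of ReLU networks, and presents it as an advantage for analysis. We ask what it costs. \emph{How many regions does a KAN layer need if the merged regions may be arbitrary convex polyhedra?} An additive function looks like the ideal case for a product grid, but tilted walls can help a great deal. At a fixed tolerance, the function
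\[
\log x-\log y\qquad\text{on }[1,e^N]^2
\]
needs on the order of $N^2$ boxes. It is nevertheless almost constant on each of $O(N)$ sectors bounded by rays through the origin. In higher dimensions one might expect larger savings from cancellation among many edges at once.

This paper shows that cancellation in pairs is already the worst case, and makes three contributions. First, we prove a lower bound for every layer: if the edges need $N_1\ge\dots\ge N_n$ pieces, then the layer needs $c_nN_1N_3N_5\cdots$ convex regions at the same tolerance (Theorem~\ref{thm:main}). The edge functions need only be continuous, and the theorem also covers unequal error budgets. Second, we show that the bound is sharp for all piece counts and budgets, and is attained by ReLU networks with one hidden layer (Theorem~\ref{thm:sharp}). Third, we compare edgewise compression with the best convex compression. A suitable allocation of the error budget loses at most the power $2\kappa/(\kappa-1)$ in the number of regions when it may exceed the tolerance by a factor $\kappa>1$ (Theorem~\ref{thm:guarantee}). This exponent does not depend on the dimension. Without that slack the exponent is $n$, even for splines with uniform knots (Theorem~\ref{thm:gap}).

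The proof of the lower bound makes one principle precise: on a convex region, each coordinate that is tied to the others can cancel the error of at most one coordinate that moves freely. Our results concern one layer and count regions, which is a different measure from the number of stored parameters.

\section{Background and Related Work}

\subsection{KAN Layers and Spline Theory}

Throughout, $d\ge1$ is a fixed degree, $[n]=\{1,\dots,n\}$, and $X=X_1\times\dots\times X_n$ is a product of nondegenerate compact intervals. A \emph{layer} is a function \eqref{eq:layer} on $X$ with continuous $f_i$. For a KAN layer with several outputs, our lower bounds apply to each output. A \emph{spline} is a $C^{d-1}$ piecewise polynomial of degree at most $d$. For a bounded function $g$ on a bounded set $K$, put
\[
E(g;K)=\min_p\ \sup_{x\in K}|g(x)-p(x)|,
\]
where $p$ ranges over polynomials of total degree at most $d$. We use the following classical facts \cite{devore,deboor}.

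\begin{itemize}
\item \textbf{Alternation.} If $g$ is continuous on a nondegenerate compact interval $I$, then the error of its best approximation takes the values $\pm E(g;I)$ alternately at some $d+2$ points. Conversely, if $g$ has alternating signs and absolute value at least $a$ at $d+2$ points of $I$, then $E(g;I)\ge a$.
\item \textbf{Divided differences.} The divided difference of $H$ at distinct nodes $c_0,\dots,c_m$ is $\sum_jH(c_j)/\prod_{k\ne j}(c_j-c_k)$. It vanishes on polynomials of degree less than $m$. For $H\in C^m$ it equals the mean of $H^{(m)}(\sum_j\lambda_jc_j)/m!$, where $\lambda$ is uniform on the standard $m$-simplex (the Hermite--Genocchi formula).
\item \textbf{B-splines.} The normalized B-splines $B_j$ on a strictly increasing knot sequence $(t_j)_{j\in\mathbb Z}$ are nonnegative, are supported on $[t_j,t_{j+d+1}]$, and sum to one on $(\inf_jt_j,\sup_jt_j)$.
\end{itemize}

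A \emph{bump of height $a$} on an interval is the B-spline whose $d+2$ equally spaced knots span that interval, scaled so that its extreme value is $a$.

\subsection{KAN Compression}

PolyKAN \cite{zhang} introduces the notion of mergable regions used here. It partitions each edge by dynamic programming after dividing the tolerance among the edges. Schwartz et al.\ \cite{schwartz} also approximate one univariate function at a time, and optimize the allocation of pieces through a knapsack problem. Neither work compares the resulting regions with general polyhedral partitions. We use the definitions of \cite{zhang} but none of its theorems. Its axis-alignedness lemma holds for a single layer and fails for two, as $\max(x_1+x_2,0)$ shows, so tilted walls are available to KANs themselves.

\subsection{Polyhedral Partitions and Lower Bounds}

The largest number of regions that an architecture can produce has been studied for ReLU networks \cite{montufar} and for piecewise linear KANs \cite{schoots}, where Su and Liu \cite{su} recently found its exact order. We study the smallest number that a given function requires, a quantity also considered in mixed-integer optimization \cite{duguet}. A standard way to bound it is to restrict the function to a line \cite{telgarsky,yarotsky}; coordinate lines give $\max_iN_i$. For a fixed smooth function and error tending to zero, anisotropic convex partitions improve the order of piecewise constant approximation, but in general not the order for higher degrees \cite{davydov,dks}. Our bound holds at every tolerance and uniformly over the edge functions. We know of no earlier bound for convex regions that multiplies the univariate piece counts in this generality.

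Two parts of our argument have classical antecedents. Newman and Shapiro \cite{newman} showed that the best approximation errors of univariate functions add on a box. Lemma~\ref{lem:cancel} extends this to tilted sets, and can be read as a sharp stability estimate for Pexider's functional equation in the tradition of Hyers \cite{hyers}. Lemma~\ref{lem:count} is a Sauer--Shelah argument. It combines the counting of cells in coordinate projections by Rudelson and Vershynin \cite{rv} with the order shattering of Anstee, R\'onyai and Sali \cite{ars}.

\section{Polyhedral Characterization of Mergable Regions}

\subsection{Univariate Partitions}

We first describe the complexity of a single edge.

\begin{definition}[Mergability and Piece Counts]
A set $K\subseteq X$ is \textbf{$\epsilon$-mergable} if $E(F;K)\le\epsilon$. Let $e_i(m)$ be the minimum of $\max_IE(f_i;I)$ over partitions of $X_i$ into at most $m$ closed intervals $I$. For $\delta>0$, the \textbf{piece count} of edge $i$ is
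\[
N_i(\delta)=\min\{m:e_i(m)\le\delta\}.
\]
\end{definition}

Rescaling $[a,b]$ to $[0,1]$ shows that $E(f_i;[a,b])$ is continuous in $a\le b$ and vanishes when $a=b$. Hence the minima are attained and $e_i(m)$ decreases to zero.

If $f_i$ is a spline and breakpoints must be chosen among its knots, as in \cite{zhang}, the optimal count lies between $N_i(\delta)$ and $2N_i(\delta)-1$. To see this, replace each breakpoint that is not a knot by its two neighboring knots. That restriction therefore affects only our constants.

\begin{lemma}[Witness Points]\label{lem:witness}
If $N=N_i(\delta)$, there are points $z_1<\dots<z_N$ in $X_i$ with $E(f_i;[z_j,z_{j+1}])>\delta$ for all $j<N$.
\end{lemma}

\begin{proof}
Assume $N\ge2$ and choose $\delta<\delta'<e_i(N-1)$. Let $z_1$ be the left endpoint of $X_i$, and let $z_{j+1}$ be the first point with $E(f_i;[z_j,z_{j+1}])=\delta'$. If no such point existed for some $j<N$, we would have a partition of $X_i$ into at most $j$ intervals of error at most $\delta'$. This contradicts $\delta'<e_i(N-1)$.
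\end{proof}

\subsection{Error Accumulation on Tilted Sets}

On a tilted set, the other edges may offset the error of a given edge. The next lemma identifies a situation in which they cannot reduce it at all.

\begin{lemma}[No Cancellation]\label{lem:cancel}
Let $g_1,\dots,g_r$ be continuous on $[0,1]$, let $A$ be continuous on $[0,2]^r$, and let $B$ be continuous on $[0,1]^r$. Suppose that a polynomial $p$ of total degree at most $d$ satisfies
\begin{equation}\label{eq:pexider}
\Big|\sum_{i=1}^rg_i(x_i)+A(x+y)+B(y)-p(x,y)\Big|\le\epsilon\qquad\text{for all }x,y\in[0,1]^r.
\end{equation}
Then $\sum_iE(g_i;[0,1])\le\epsilon$.
\end{lemma}

\begin{proof}
Fix $i$. Let $c_0<\dots<c_{d+1}$ be alternation points for $g_i$, and put $w_j=1/\prod_{k\ne j}(c_j-c_k)$. These weights alternate in sign and annihilate polynomials of degree at most $d$. Therefore
\begin{equation}\label{eq:alt}
\Big|\sum_jw_jg_i(c_j)\Big|=E(g_i;[0,1])\sum_j|w_j|.
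\end{equation}
Let $\mu_j$ be the law of $\sum_{k\ne j}\lambda_kc_k$, with $\lambda$ uniform on the standard $d$-simplex. Define a signed measure $\nu$ on $[0,1]^2$ by
\[
\int h\,d\nu=\sum_jw_j\int h(c_j,t)\,d\mu_j(t).
\]
The divided difference at the nodes other than $c_j$ has weights $w_k(c_k-c_j)$. So whenever $\partial_t^dH(s,t)=h(s,t)$, the Hermite--Genocchi formula gives
\begin{equation}\label{eq:double}
\int h\,d\nu=d!\sum_{j,k}w_jw_k\,(c_k-c_j)\,H(c_j,c_k).
\end{equation}
This sum vanishes for three kinds of continuous function $h$.
\begin{itemize}
\item If $h$ depends only on $s+t$, we may choose $H$ to depend only on $s+t$. The summand is then antisymmetric in $j$ and $k$.
\item If $h$ depends only on $t$, we may choose $H$ to depend only on $t$. The sum over $j$ then vanishes, since $d\ge1$ gives $\sum_jw_j(c_k-c_j)=0$.
\item If $h$ is a polynomial of total degree at most $d$, we may choose $H$ so that $(t-s)H(s,t)$ is a polynomial of total degree at most $2d+1$. Each of its monomials has degree at most $d$ in $s$ or in $t$, and is annihilated by the corresponding sum.
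\end{itemize}
In particular, $\nu$ has total mass zero. Its positive and negative parts lie on different lines $s=c_j$, and each has mass $\frac12\sum_j|w_j|$. Normalize them to probability measures $\nu_i^+$ and $\nu_i^-$. By \eqref{eq:alt}, after exchanging their names if necessary,
\[
\int g_i(s)\,d\nu_i^+-\int g_i(s)\,d\nu_i^-=2E(g_i;[0,1]).
\]

Now draw the pairs $(x_i,y_i)$ independently, either all from the $\nu_i^+$ or all from the $\nu_i^-$. By the three cases above and independence, the two experiments give the same law to $x+y$, the same law to $y$, and the same mean to each monomial of $p$. The two means of the expression inside \eqref{eq:pexider} thus differ by $2\sum_iE(g_i;[0,1])$. Both lie in $[-\epsilon,\epsilon]$.
\end{proof}

\begin{lemma}[Box Additivity \cite{newman}]\label{lem:box}
For closed intervals $I_i\subseteq X_i$, we have $E(F;\prod_iI_i)=\sum_iE(f_i;I_i)$.
\end{lemma}

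\begin{proof}
Adding the best univariate approximations gives one inequality. Lemma~\ref{lem:cancel} with $A=B=0$ gives the other after rescaling.
\end{proof}

\subsection{Structural Properties of Convex Regions}

A thin convex set may contain no large box and still project onto one. We use an ordered version of this property.

\begin{definition}[Ordered Lift]
Let $S\subseteq[n]$, and let $D=\prod_{i\in S}D_i\subset\R^S$ be a box. We say that $D$ \textbf{lifts} into $K\subseteq\R^n$ if there is a map $\sigma:D\to K$ such that $\sigma_i(u)=u_i$ for $i\in S$, and each coordinate $\sigma_j(u)$, $j\in[n]$, depends only on the $u_i$ with $i\ge j$. For $S=\emptyset$, the box is a single point and lifts into every nonempty set.
\end{definition}

The coordinates in $S$ move freely, and the others follow them. Each follower can account for at most one free coordinate, and the errors of the remaining free coordinates add up.

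\begin{lemma}[One-for-One Cancellation]\label{lem:lift}
Let $K\subseteq X$ be convex and $\epsilon$-mergable, let $D=\prod_{i\in S}D_i$ lift into $K$, and put $T=[n]\setminus S$. For each $i\in S$, let $I_i\subseteq D_i$ be a closed interval with $0<|I_i|\le|D_i|/(2n^2)$. Then there is a set $J\subseteq S$ such that $\sum_{i\in J}E(f_i;I_i)\le\epsilon$ and
\begin{equation}\label{eq:ballot}
|(S\setminus J)\cap[\ell]|\le|T\cap[\ell]|\qquad\text{for every }\ell\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Change each coordinate $i\in S$ affinely, reflecting it if necessary, so that $I_i=[0,1]$ and $D_i\supseteq[0,n^2]$. This does not change any approximation error. Consider the simplex
\[
\Delta=\Big\{u\in\R^S:u\ge0,\ \sum_iu_i\le n^2\Big\}\subseteq D.
\]
Let $\tau$ be the affine map that agrees with the lift $\sigma$ at the vertices of $\Delta$. By convexity, $\tau(\Delta)\subseteq K$. Its $S$-coordinates are $u$, and its $T$-coordinates have the form $b+\Psi u$. The ordering of the lift gives $\Psi_{ji}=0$ whenever $i<j$.

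\emph{Choice of $J$.} Let $r=\dim\ker\Psi$. If $r=0$, take $J=\emptyset$. Otherwise, let the columns of a matrix $V$ form a basis of $\ker\Psi$, and choose a set $J$ of $r$ rows that maximizes $|\det V_J|$. Replace $V$ by $VV_J^{-1}$. Then $V_J$ is the identity, and Cramer's rule shows that all entries of $V$ lie in $[-1,1]$.

In either case, restriction to the coordinates $J$ is injective on $\ker\Psi$. The matrix $\Psi$ maps vectors supported on $S\cap[\ell]$ to vectors supported on $T\cap[\ell]$. The kernel vectors supported on $S\cap[\ell]$ therefore form a space of dimension at least $|S\cap[\ell]|-|T\cap[\ell]|$. This space injects into $\R^{J\cap[\ell]}$, which proves \eqref{eq:ballot}.

\emph{The error bound.} Assume $J\ne\emptyset$, and let $\iota:\R^J\to\R^S$ be extension by zero. Put $u^0_i=0$ for $i\in J$ and $u^0_i=\sum_j\max(V_{ij},0)$ for $i\in S\setminus J$. For $x,y\in[0,1]^J$, define
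\[
u(x,y)=u^0+\iota(x+y)-Vy.
\]
The $J$-coordinates of this vector equal $x$. Its other coordinates depend only on $y$ and lie in $[0,n]$. Hence $u(x,y)\in\Delta$. Since $\Psi V=0$, the $T$-coordinates of $\tau(u(x,y))$ depend only on $x+y$. It follows that
\[
F\big(\tau(u(x,y))\big)=\sum_{i\in J}f_i(x_i)+A(x+y)+B(y),
\]
where $A$ collects the edges in $T$ and $B$ collects those in $S\setminus J$. A polynomial that approximates $F$ on $K$ still has total degree at most $d$ after composition with the affine map $\tau\circ u$. Lemma~\ref{lem:cancel} completes the proof.
\end{proof}

\section{Theory of Region-Optimal Compression}

\subsection{Formal Problem Statement}

We compare three ways of compressing a layer.

\begin{definition}[Region Counts]
Let $\Rc(\epsilon)$ be the least number of $\epsilon$-mergable convex sets that cover $X$. Let $\Rb(\epsilon)$ be the least number of $\epsilon$-mergable axis-aligned boxes that cover $X$. Let $\Rg(\epsilon)$ be the least number of boxes in a product partition of $X$ whose boxes are all $\epsilon$-mergable.
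\end{definition}

Clearly $\Rc\le\Rb\le\Rg$. By Lemma~\ref{lem:box},
\begin{equation}\label{eq:grid}
\Rg(\epsilon)=\min\Big\{\prod_im_i:\ \sum_ie_i(m_i)\le\epsilon\Big\},
\end{equation}
so $\Rg$ describes edgewise compression with the best allocation of the tolerance. The definition of mergability does not require the polynomials to agree across walls. Our lower bounds hold in this generality, while the tilted approximations that we construct are continuous.

\begin{problem}[Cost of Axis Alignment]
Determine how small $\Rc(\epsilon)$ can be, given the piece counts of the edges, and how large $\Rg$ can be in terms of $\Rc$.
\end{problem}

\subsection{The Alternating Product Bound}

We will cover a grid of witness points and bound the number of them in any one region. Let $Z=\prod_iZ_i$ be a product of finite nonempty subsets of $\R$. A \emph{cell with support $S\subseteq[n]$} is a box $\prod_{i\in S}D_i$ in which each $D_i$ joins two consecutive points of $Z_i$. There is one cell with empty support.

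\begin{lemma}[Cell Counting]\label{lem:count}
If $K\subseteq\R^n$ is convex, then at least $|K\cap Z|$ cells lift into $K$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Put $Z'=\prod_{i<n}Z_i$ and $K_z=\{x\in\R^{n-1}:(x,z)\in K\}$. Suppose that a cell $D$ of $Z'$ lifts into $K_z$ for exactly $q\ge1$ values $z_1<\dots<z_q$ in $Z_n$, by maps $\sigma^1,\dots,\sigma^q$.

Then $D$ lifts into $K$ by $u\mapsto(\sigma^1(u),z_1)$. For $a<q$, let $z_a^+\le z_{a+1}$ be the successor of $z_a$ in $Z_n$. By convexity, the cell $D\times[z_a,z_a^+]$ lifts into $K$ by
\[
(u,t)\longmapsto\Big(\frac{z_{a+1}-t}{z_{a+1}-z_a}\,\sigma^a(u)+\frac{t-z_a}{z_{a+1}-z_a}\,\sigma^{a+1}(u),\ t\Big).
\]
We have found $q$ distinct cells that lift into $K$, and each of them determines $D$. Summing over $D$ and applying the induction hypothesis to each slice gives at least $\sum_{z\in Z_n}|K_z\cap Z'|=|K\cap Z|$ cells.
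\end{proof}

Fix a tolerance $\epsilon>0$ and edge budgets $\delta_1,\dots,\delta_n>0$. Call $J\subseteq[n]$ \emph{affordable} if $\sum_{i\in J}\delta_i<\epsilon$. Given integers $N_1\ge\dots\ge N_n$, list the complement of $J$ as $j_1<j_2<\cdots$ and put
\[
P(J)=N_{j_1}N_{j_2}N_{j_3}\cdots,\qquad Q(J)=N_{j_1}N_{j_3}N_{j_5}\cdots.
\]
Empty products equal one. The ordering implies $Q(J)^2\ge P(J)$.

\begin{theorem}[Alternating Product Bound]\label{thm:main}
Let $F$ be any layer. Put $N_i=N_i(\delta_i)$, and number the inputs so that $N_1\ge\dots\ge N_n$. Then, with $C_n=(3n)^{n+1}$,
\[
\Rb(\epsilon)\ge\min_{J\text{ affordable}}P(J),\qquad
\Rc(\epsilon)\ge\frac1{C_n}\min_{J\text{ affordable}}Q(J).
\]
In particular, if every $\delta_i$ equals $\delta$ and $r=\lceil\epsilon/\delta\rceil$, then
\[
\Rc(\epsilon)\ge C_n^{-1}N_rN_{r+2}N_{r+4}\cdots.
\]
\end{theorem}

\begin{proof}
Take $N_i$ witness points in each $X_i$ from Lemma~\ref{lem:witness}. For an $\epsilon$-mergable box, let $J$ be the set of its sides that contain at least two witness points. Lemma~\ref{lem:box} shows that $J$ is affordable. The box contains at most a fraction $1/P(J)$ of the product of the witness sets. This proves the first inequality.

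For the second, put $L=2n^2$. Let $Z_i$ consist of the witness points numbered $1,L+1,2L+1,\dots$, and put $m_i=|Z_i|=\lceil N_i/L\rceil$. The $m_i$ are nonincreasing. Let $K$ be convex and $\epsilon$-mergable, and consider a cell of $Z=\prod_iZ_i$ with support $S$ that lifts into $K$.

Each side $D_i$ of this cell consists of $L$ intervals of error greater than $\delta_i$. Let $I_i$ be the shortest of them. Lemma~\ref{lem:lift} gives a set $J\subseteq S$ that satisfies \eqref{eq:ballot}, and $J$ is affordable because $E(f_i;I_i)>\delta_i$.

The complement $\{j_1<j_2<\cdots\}$ of $J$ is the disjoint union of $S\setminus J$ and $T=[n]\setminus S$. Taking $\ell=j_{2a-1}$ in \eqref{eq:ballot} shows that $T$ contains at least $a$ of $j_1,\dots,j_{2a-1}$. Thus the $a$-th smallest element of $T$ exists and is at most $j_{2a-1}$. Writing $Q_*$ for the minimum of $Q$ over affordable sets, we obtain
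\[
\prod_{i\in T}m_i\ \ge\ m_{j_1}m_{j_3}m_{j_5}\cdots\ \ge\ L^{-\lceil n/2\rceil}Q_*.
\]
There are at most $\prod_{i\in S}m_i=|Z|/\prod_{i\in T}m_i$ cells with support $S$, and at most $2^n$ supports. Lemma~\ref{lem:count} gives
\[
|K\cap Z|\le2^nL^{\lceil n/2\rceil}\frac{|Z|}{Q_*}\le C_n\frac{|Z|}{Q_*}.
\]
At least $Q_*/C_n$ such sets are therefore needed to cover $Z$.

For equal budgets, $J$ is affordable exactly when $|J|\le r-1$, and $Q(J)$ is smallest when $J$ removes the largest piece counts.
\end{proof}

Taking $\delta=\epsilon$ gives the bound announced in the introduction. It applies to ReLU networks of any depth. The inputs that share an activation pattern form a convex set on which the network is affine, so a network within $\epsilon$ of $F$ has at least $C_n^{-1}N_1N_3N_5\cdots$ activation patterns.

Both positive degree and convexity are needed when $n\ge3$. With $d=0$, the function $\sum_ix_i$ on $[0,N]^n$ has piece counts of order $N$ and is almost constant on each of $O(N)$ slabs. With curved walls, the same is true of $\sum_i\log x_i$ on $[1,e^N]^n$, cut along level sets of $\prod_ix_i$.

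\subsection{Sharpness Analysis}

The form of Theorem~\ref{thm:main} suggests a strategy: discard an affordable set of edges, and cancel the remaining edges in consecutive pairs. There are spline layers for which this strategy works.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $n,d,\epsilon,\delta_1,\dots,\delta_n$. There is a constant $C$ with the following property. For all integers $N_1\ge\dots\ge N_n\ge1$ and every affordable set $J$, there is a layer such that:
\begin{enumerate}
\item[(a)] each $f_i$ is a spline with at most $CN_i$ knots, and $N_i(\delta_i)=N_i$;
\item[(b)] $\Rg(\epsilon)\le C\,P(J)$;
\item[(c)] some ReLU network with one hidden layer is within $\epsilon$ of $F$ and is affine on each member of a partition of $X$ into at most $C\,Q(J)$ convex polytopes.
\end{enumerate}
Hence both bounds of Theorem~\ref{thm:main} are optimal up to factors independent of $N_1,\dots,N_n$.
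\end{theorem}

\begin{proof}
Put $\gamma=(\epsilon-\sum_{i\in J}\delta_i)/(2n)>0$.

(a) For $i\in J$, let $g_i$ be the spline on $[0,\infty)$ made of bumps of alternating heights $\pm(\delta_i+\gamma)$ on consecutive unit intervals. By alternation, its error exceeds $\delta_i$ on every interval of length $d+2$.

For the other edges, take the knots $t_j=e^{j\gamma/(d+1)}$ and the spline $h=\sum_j(\log t_j)B_j$. The B-spline properties give $|h(x)-\log x|\le\gamma$ for all $x>0$. The quantity
\[
E(\log;[a,\rho a])=E(\log;[1/\rho,1])
\]
tends to infinity with $\rho$, because the polynomials of degree at most $d$ within a fixed distance of $\log$ on $[1/2,1]$ are uniformly bounded on $[0,1]$. We can therefore fix $\rho>1$ such that $E(h;[a,\rho a])>\max_i\delta_i$ for all $a>0$.

For $i\in J$, let $f_i=g_i$ on $X_i=[0,b_i]$. For $i=j_a$, let $f_i=(-1)^{a+1}h$ on $X_i=[1,b_i]$. As $b_i$ increases, the piece count starts at one and grows without bound. It skips no integer, since by uniform continuity a sufficiently short extension costs at most one piece. Choose $b_i$ so that the count equals $N_i$. Then $b_i\le(d+2)N_i$ for $i\in J$ and $b_i\le\rho^{N_i}$ otherwise. In both cases there are $O(N_i)$ knots.

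(b) Leave $X_i$ uncut for $i\in J$. For $i\notin J$, cut it at the powers of $e^\gamma$. This gives $O(N_i)$ intervals, on each of which $f_i$ is within $2\gamma$ of a constant. Every box of the product has error at most $\sum_{i\in J}\delta_i+2n\gamma=\epsilon$.

(c) Pair $j_1$ with $j_2$, then $j_3$ with $j_4$, and so on. Consider a pair $i<i'$, and write $x=x_i$ and $y=x_{i'}$. If the last index $i$ is unpaired, use $y=1$. Put $q=\lceil N_i\log\rho/\gamma\rceil$ and $\theta_k=e^{k\gamma}$. Since $N_{i'}\le N_i$, we have $\theta_{-q}\le x/y\le\theta_q$. Choose $0<\eta<\theta_{-q+1}-\theta_{-q}$ and define
\[
\psi(x,y)=-q\gamma+\gamma\sum_{k=-q}^{q-1}\chi\Big(\frac{x-\theta_ky}{\eta}\Big),\qquad
\chi(s)=\max(s,0)-\max(s-1,0).
\]
Suppose $\theta_k\le x/y\le\theta_{k+1}$. Since $y\ge1$, the terms of the sum before $k$ equal one, and those after $k$ equal zero. Thus $\psi$ and $\log(x/y)$ both lie in $[k\gamma,(k+1)\gamma]$, and they differ by at most $\gamma$.

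The $4q$ lines $x=\theta_ky$ and $x=\theta_ky+\eta$ do not meet in the half-plane $y\ge1$. They cut the domain of the pair into at most $4q+1=O(N_i)$ convex regions, on each of which $\psi$ is affine.

Add the functions $\psi$ over all pairs and the unpaired index, if any. The sum is a ReLU network with one hidden layer, and it is affine on each of $O(Q(J))$ products of these regions. Discarding an edge $i\in J$ costs $\delta_i+\gamma$, replacing $h$ by $\log$ costs $\gamma$ for each other edge, and each $\psi$ costs a further $\gamma$. The total error is at most $\sum_{i\in J}\delta_i+2n\gamma=\epsilon$.
\end{proof}

\section{Approximately Optimal Edgewise Compression}

\subsection{Balanced Error Budgets}

Theorem~\ref{thm:main} holds for every choice of budgets, so it can certify a well-chosen product grid. We give each edge a budget that is roughly proportional to the logarithm of its piece count. For $t>0$, define
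\[
\delta_i(t)=\min_{m\ge1}\max\{e_i(m),\ t\log m\}.
\]
This function is continuous, because $\delta_i(t)\le\delta_i(t')\le(t'/t)\delta_i(t)$ for $t\le t'$. It tends to zero as $t\to0$ and equals $e_i(1)$ for large $t$. The equation in Algorithm~\ref{alg:balanced} therefore has a solution. The algorithm needs only the univariate quantities $e_i(m)$ and their optimal partitions, which we treat as given.

\begin{algorithm}
\caption{Edgewise Compression with Balanced Budgets}
\label{alg:balanced}
\begin{algorithmic}[1]
\Require Layer $F$, tolerance $\epsilon>0$, slack factor $\kappa>1$
\Ensure A product partition into $\kappa\epsilon$-mergable boxes
\If{$\sum_ie_i(1)\le\kappa\epsilon$}
\State \Return the single box $X$
\EndIf
\State Find $t>0$ with $\sum_i\delta_i(t)=\kappa\epsilon$
\For{$i=1$ to $n$}
\State Let $m_i$ attain the minimum that defines $\delta_i(t)$
\State Partition $X_i$ optimally into at most $m_i$ intervals
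\EndFor
\State \Return the product of these partitions
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee Against All Convex Compressions]\label{thm:guarantee}
Let $F$ be any layer, and put $M=\Rc(\epsilon)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:balanced} returns at most $(C_nM)^{2\kappa/(\kappa-1)}$ boxes, all $\kappa\epsilon$-mergable.
\item[(b)] $\Rg(n\epsilon)\le(C_nM)^2$.
\item[(c)] $\Rg(\epsilon)\le(nM)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Mergability follows from Lemma~\ref{lem:box}. Assume that the algorithm does not stop at its first test, and write $\delta_i=\delta_i(t)$. Since $t\log m_i\le\delta_i$, it returns at most $e^{\kappa\epsilon/t}$ boxes.

Fix $0<\theta<1$. If $\delta_i>0$ and $m=N_i(\theta\delta_i)$, then $e_i(m)<\delta_i$. The definition of $\delta_i$ then forces $m\ge e^{\delta_i/t}$. Apply Theorem~\ref{thm:main} with the budgets $\theta\delta_i$, using any positive budget where $\delta_i=0$. Every affordable $J$ satisfies $\sum_{i\in J}\delta_i<\epsilon/\theta$, and hence
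\[
Q(J)^2\ge P(J)\ge\exp\Big(\frac1t\sum_{i\notin J}\delta_i\Big)\ge e^{(\kappa-1/\theta)\epsilon/t}.
\]
Letting $\theta\to1$ gives $(C_nM)^2\ge e^{(\kappa-1)\epsilon/t}$. Raise both sides to the power $\kappa/(\kappa-1)$.

(b) Give every edge the budget $\epsilon$, so that only the empty set is affordable. Then \eqref{eq:grid} and Theorem~\ref{thm:main} give $\Rg(n\epsilon)\le P(\emptyset)\le Q(\emptyset)^2\le(C_nM)^2$.

(c) Put $m=nM$. By \eqref{eq:grid}, it suffices to prove $\sum_ie_i(m)\le\epsilon$. Suppose otherwise, and choose $\theta<1$ with $\theta\sum_ie_i(m)>\epsilon$. In each $X_i$ there is a set $Z_i$ of $m+1$ points whose consecutive intervals have error at least $\theta e_i(m)$. This follows from Lemma~\ref{lem:witness} if $e_i(m)>0$, and is trivial otherwise.

By Lemma~\ref{lem:box}, an $\epsilon$-mergable convex set $K$ contains no cell of $Z=\prod_iZ_i$ with support $[n]$. No such cell can therefore lift into $K$. There are $(m+1)^n$ cells in all, of which $m^n$ have support $[n]$, so Lemma~\ref{lem:count} gives
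\[
|K\cap Z|\le(m+1)^n-m^n\le n(m+1)^{n-1}.
\]
Covering $Z$ then requires at least $(m+1)/n>M$ sets, a contradiction.
\end{proof}

\subsection{Optimality Gap Analysis}

The exponent $n$ in part (c) cannot be lowered, even if arbitrary boxes replace product grids. The reason is that the edges may all have large errors only on a sparse set. A single family of parallel hyperplanes can isolate this set much more cheaply than boxes can.

\begin{theorem}[Gap at Equal Tolerance]\label{thm:gap}
Let $n\ge2$ and $\epsilon=n-\frac12$. For every integer $N\ge1$, there is a layer of splines on a common uniform grid with $O(N^n)$ knots such that
\[
\Rc(\epsilon)=O(N),\qquad\Rb(\epsilon+s)\ge N^{n(1-2s)}\quad\text{for all }s\ge0.
\]
The first bound is attained by a continuous piecewise linear function of $x_1+\dots+x_n$. The implied constants depend only on $n$ and $d$.
\end{theorem}

\begin{proof}
Put $a=1-\frac1{2n}$, so that $na=\epsilon$, and put $w=1/\big(4n(d+2)N^{n-1}\big)$. Let $X_i=[0,(d+2)3^nN]$. The function $f_i$ has period $3^n$. On $[0,3^n]$ it vanishes except for the following bumps, each of width $w$:
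\begin{itemize}
\item $(d+2)N^{n-1}$ consecutive bumps of heights $a,-a,a,\dots$, which fill $[0,\frac1{4n}]$;
\item one bump of height $1$ that starts at $3^{i-1}$;
\item one bump of height $-1$ that starts at $3^n-3^{i-1}$.
\end{itemize}
All knots are multiples of $w/(d+1)$, and $X_i$ contains $O(N^n)$ such multiples.

\emph{Upper bound.} By balanced ternary expansion, each integer $m$ determines a unique vector $\xi(m)\in\{-1,0,1\}^n$ with
\[
m\equiv\sum_i\xi_i(m)3^{i-1}\pmod{3^n}.
\]
Put $v_m=0$ if $\xi(m)=0$, put $v_m=\frac12$ if some entry of $\xi(m)$ is $1$, and put $v_m=-\frac12$ otherwise. Let $\psi$ equal $v_m$ on $[m,m+\frac14]$ and interpolate linearly between these intervals. We claim that $|F(x)-\psi(\sum_ix_i)|\le\epsilon$ on $X$.

If some $f_i(x_i)$ is zero, then $|F(x)|\le n-1$, and the claim follows from $|\psi|\le\frac12$. Otherwise, each $x_i$ lies in $[k_i,k_i+\frac1{4n}]$ for an integer $k_i\equiv\xi_i3^{i-1}\pmod{3^n}$ with $\xi_i\in\{-1,0,1\}$. For $m=\sum_ik_i$, we then have $\sum_ix_i\in[m,m+\frac14]$ and $\xi=\xi(m)$. There are three cases.
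\begin{itemize}
\item If $\xi=0$, then $|F(x)|\le na=\epsilon$ and $v_m=0$.
\item If some $\xi_i=1$, then $f_i(x_i)\ge0$, so $F(x)\in[-(n-1),n]$, and $v_m=\frac12$.
\item Otherwise some $\xi_i=-1$, so $F(x)\in[-n,n-1]$, and $v_m=-\frac12$.
\end{itemize}
The claim holds in each case. The approximant is affine on each of $O(N)$ parallel slabs.

\emph{Lower bound.} Let
\[
Z_i=\big\{b(d+2)3^n+c(d+2)w:\ b,c\in\mathbb Z,\ 0\le b<N,\ 0\le c<N^{n-1}\big\}.
\]
This set has $N^n$ points. By alternation, an interval that contains two of them has error at least $a$. If the two points have different values of $b$, the interval contains $d+2$ alternating bumps of height $\pm1$, and its error is at least $1$.

Consider an $(\epsilon+s)$-mergable box. If some side contains at most one point of $Z_i$, then the box contains at most a fraction $N^{-n}$ of $\prod_iZ_i$. Otherwise, let $k$ be the number of sides that contain points with different values of $b$. Lemma~\ref{lem:box} gives $na+k/(2n)\le\epsilon+s$, so $k\le2ns$. The box then contains at most a fraction $N^{-(n-k)}\le N^{-n(1-2s)}$ of the points. In both cases the fraction is at most $N^{-n(1-2s)}$, which proves the bound.
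\end{proof}

We can now summarize the cost of axis alignment. For $\kappa\ge1$, let $\alpha(n,\kappa)$ be the infimum of the exponents $\alpha$ such that
\[
\Rg(\kappa\epsilon)\le C\,\Rc(\epsilon)^\alpha
\]
for all layers with $n$ inputs and all $\epsilon>0$, with $C$ independent of the layer and of $\epsilon$.

\begin{corollary}[Cost of Axis Alignment]\label{cor:alpha}
Let $n\ge2$. Then $\alpha(n,1)=n$, and $\alpha(n,\kappa)=2$ for $\kappa\ge n$. For every $\kappa>1$,
\[
\max\Big\{2,\ \frac12\min\Big\{n,\Big\lfloor\frac1{4(\kappa-1)}\Big\rfloor\Big\}\Big\}
\ \le\ \alpha(n,\kappa)\ \le\ \min\Big\{n,\frac{2\kappa}{\kappa-1}\Big\},
\]
and the two sides differ by at most an absolute constant factor. The same statements hold with $\Rb$ in place of $\Rg$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:guarantee}. It suffices to prove the lower bounds for $\Rb$. Adding inputs with $f_i=0$ changes none of the region counts, so we may use examples with fewer than $n$ inputs.

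Apply Theorem~\ref{thm:sharp} with two inputs, $\delta_1=\delta_2=\kappa\epsilon$, $N_1=N_2=N$ and $J=\emptyset$. Then $\Rc(\epsilon)=O(N)$, while Theorem~\ref{thm:main} gives $\Rb(\kappa\epsilon)\ge N^2$. Hence $\alpha\ge2$.

Theorem~\ref{thm:gap} with $s=0$ gives $\alpha(n,1)\ge n$. For $\kappa>1$, put $q=\lfloor1/(4(\kappa-1))\rfloor$ and $k=\min\{n,q\}$. If $k\ge2$, apply Theorem~\ref{thm:gap} with $k$ inputs and $s=(\kappa-1)(k-\frac12)\le\frac14$ to get $\alpha\ge k/2$. If $k<2$, this inequality follows from $\alpha\ge2$.

Finally, $2\kappa/(\kappa-1)\le10+8q$. The upper bound is therefore at most $10+8k\le21\max\{2,k/2\}$.
\end{proof}

\section{Conclusion and Future Work}

We have determined how few convex regions a KAN layer can have, given the piece counts of its edges. Axis-aligned regions pay for every factor of $N_1N_2\cdots N_n$. Tilted regions can avoid every second factor, and no more. It follows that edgewise compression with balanced budgets is within a fixed power of the best convex compression once a constant slack in the error is allowed, while at equal error that power must grow to $n$.

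Three questions remain open. We have determined $\alpha(n,\kappa)$ only up to a constant factor for $1<\kappa<n$. We do not know whether $C_n$ can be reduced to $2^{O(n)}$, which would matter for wide layers with few knots on each edge. Finally, the examples of Theorem~\ref{thm:sharp} use geometrically spaced knots, and we do not know how far the alternating product bound can be improved for splines on a uniform grid of a given size.

\begin{thebibliography}{99}

\bibitem{liu} Liu, Z., Wang, Y., Vaidya, S., et al. (2025). KAN: Kolmogorov-Arnold Networks. In \textit{International Conference on Learning Representations}.

\bibitem{zhang} Zhang, D. (2025). PolyKAN: A polyhedral analysis framework for provable and approximately optimal KAN compression. \textit{arXiv preprint}, October 2025.

\bibitem{devore} DeVore, R. A., \& Lorentz, G. G. (1993). \textit{Constructive Approximation}. Springer.

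\bibitem{deboor} de Boor, C. (2005). Divided differences. \textit{Surveys in Approximation Theory}, 1, 46--69.

\bibitem{schwartz} Schwartz, N., Nagesh, C. K., Sankaranarayanan, S., Kaur, R., Sahai, T., \& Jha, S. (2026). Optimized piecewise affine abstractions of neural networks with learnable activation functions. \textit{arXiv preprint arXiv:2602.06737}.

\bibitem{montufar} Mont\'ufar, G., Pascanu, R., Cho, K., \& Bengio, Y. (2014). On the number of linear regions of deep neural networks. In \textit{Advances in Neural Information Processing Systems}.

\bibitem{schoots} Schoots, N., Villani, M. J., et al. (2025). Relating piecewise linear Kolmogorov Arnold networks to ReLU networks. \textit{arXiv preprint arXiv:2503.01702}.

\bibitem{su} Su, Y., \& Liu, Y. (2026). Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov--Arnold networks. \textit{arXiv preprint arXiv:2611.07973}.

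\bibitem{duguet} Duguet, A., Ngueveu, S. U., \& Lamothe, F. (2026). On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. \textit{arXiv preprint arXiv:2609.28794}.

\bibitem{telgarsky} Telgarsky, M. (2016). Benefits of depth in neural networks. In \textit{Conference on Learning Theory}.

\bibitem{yarotsky} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \textit{Neural Networks}, 94, 103--114.

\bibitem{davydov} Davydov, O. (2012). Approximation by piecewise constants on convex partitions. \textit{Journal of Approximation Theory}, 164, 346--352.

\bibitem{dks} Davydov, O., Kozynenko, O., \& Skorokhodov, D. (2019). Optimal approximation order of piecewise constants on convex partitions. \textit{arXiv preprint arXiv:1904.09005}.

\bibitem{newman} Newman, D. J., \& Shapiro, H. S. (1963). Some theorems on \v{C}eby\v{s}ev approximation. \textit{Duke Mathematical Journal}, 30, 673--681.

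\bibitem{hyers} Hyers, D. H. (1941). On the stability of the linear functional equation. \textit{Proceedings of the National Academy of Sciences}, 27, 222--224.

\bibitem{rv} Rudelson, M., \& Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \textit{Annals of Mathematics}, 164, 603--648.

\bibitem{ars} Anstee, R. P., R\'onyai, L., \& Sali, A. (2002). Shattering news. \textit{Graphs and Combinatorics}, 18, 59--73.

\end{thebibliography}

\end{document}
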